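# Predicting Trained Models from Training Data: The Optimal Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how large a ReLU network must be to predict the outcome of strongly convex empirical risk minimization from the training set. For $n$ data points in $[0,1]^m$ and a model with $p$ parameters, the analysis of ModelPred (Zeng et al., 2021) gives accuracy $\varepsilon$ with about $\varepsilon^{-nm}$ units. The best general approximation theorems lower this to $\varepsilon^{-nm/2}$. We show that, under the hypotheses of ModelPred's main theorem, the optimal size is
$$\widetilde\Theta\big(\varepsilon^{-\min\{nm,\;m+p\}/2}\big).$$
In particular, one DeepSets network of size $\widetilde O(\varepsilon^{-(m+p)/2})$ serves training sets of every size. The upper bound requires no smoothness in the model parameters. The lower bound holds for smooth, well-conditioned losses and for average error. We also determine the trade-off between size and depth, and obtain the same exponent for a fixed number of gradient descent steps.

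## 1 Introduction

> *How many weights does it take to replace a training run by one forward pass? Must this number grow with the training set? Does it depend on the number of model parameters? How much does depth help?*

These questions arise whenever a network stands in for repeated retraining, as in data valuation or the estimation of memorization. Zeng et al. (2021) proposed ModelPred for this purpose. It is a DeepSets network (Zaheer et al., 2017) that maps a training set to the trained parameters. Their main theorem bounds the gradient of this map when the loss is strongly convex. A general theorem of Yarotsky (2017) then converts the gradient bound into a network size of order $\varepsilon^{-nm}\log(1/\varepsilon)$.

However, this argument treats training as an arbitrary Lipschitz function of $nm$ variables. The optimal size for that class is $\varepsilon^{-nm/2}$ for ordinary ReLU networks (Yarotsky, 2018) and, up to logarithms, for DeepSets (Siegel et al., 2026). A smaller gradient bound therefore cannot remove $n$ from the exponent.

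We use instead the fact that the trained model minimizes an *average*. Our contributions are the following.

**#1: A size bound independent of the sample size (Theorem 1).** We replace the exponent $nm/2$ by $\min\{nm,m+p\}/2$, with constants independent of $n$. This is a strict improvement whenever $n>1+p/m$.

**#2: A matching lower bound (Theorem 2).** The exponent is optimal for every $n$, $m$ and $p$, even if the architecture is tailored to the loss. The two theorems also determine the optimal size at each depth, up to logarithms.

**#3: Gradient descent (Theorem 3).** The same exponent suffices for a fixed number of gradient steps on a smooth, possibly nonconvex loss. It can be necessary after only two steps.

## 2 Approach

### 2.1 Preliminaries

A data point is $z\in Z=[0,1]^m$ and a parameter is $\theta\in\mathbb R^p$. In the notation of Zeng et al., $m=d+1$ and $p=d_{\rm param}$. Norms without a subscript are Euclidean. We absorb the regularizer into the loss by writing $f(\theta,z)=\ell(\theta;z)+\frac\lambda2\|\theta\|^2$. For a dataset $D=(z_1,\dots,z_n)$, set
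$$F_D(\theta)=\frac1n\sum_{i=1}^n f(\theta,z_i),\qquad \widehat\theta(D)=\arg\min_\theta F_D(\theta).$$

**Definition 1 (Loss class).** The class $\mathcal F(\mu,B_1)$ consists of all $f:\mathbb R^p\times Z\to\mathbb R$ such that, for all $z,z'\in Z$,

* **(A1)** $f(\cdot,z)-\frac\mu2\|\cdot\|^2$ is convex;
* **(A2)** $f(\cdot,z)-f(\cdot,z')$ is Lipschitz with constant $B_1\|z-z'\|_1$.

Zeng et al. assume that $\ell$ is $\alpha$-strongly convex and that $\|\partial_{z_j}\nabla_\theta\ell\|\le B_1$ for each data coordinate. These assumptions give (A1) with $\mu=\alpha+\lambda$, and (A2) by integration. Definition 1 also admits nondifferentiable terms, such as an $\ell_1$ penalty.

### 2.2 Algorithm

#### 2.2.1 Problem Formulation

**Definition 2 (Networks).** A *network* is a directed acyclic graph in which each non-input node computes an affine function of its predecessors, optionally followed by $x\mapsto x_+$. Some non-input nodes are designated as outputs. The *size* is the number of weights and biases, and the *depth* is the length of the longest path. A *DeepSets network* is a map
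$$\widehat{\mathcal A}(D)=\rho\Big(\frac1n\sum_{i=1}^n\phi(z_i)\Big),$$
where the encoder $\phi$ and the decoder $\rho$ are networks. Its size and depth are the sums of those of $\phi$ and $\rho$.

As in Yarotsky (2017, 2018), connections may skip layers and weights are unrestricted. For fixed $n$, mean pooling and sum pooling are equivalent. We seek the smallest $\widehat{\mathcal A}$ with $\|\widehat{\mathcal A}(D)-\widehat\theta(D)\|\le\varepsilon$.

#### 2.2.2 Algorithm Details

**Offline construction.** We interpolate the loss in $z$ and divide the parameter space into cells, both at a scale $\delta\approx\varepsilon$. On a *light* cell, the losses at all interpolation nodes can be described by few affine pieces, and we store these pieces. On a *heavy* cell, we store a multiscale table of differences between losses. A volume argument shows that the whole description takes $\widetilde O(\delta^{-(m+p)})$ bits. We pack many bits into each weight.

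**Online evaluation.** The encoder summarizes the data once. From this summary the decoder can approximately evaluate the training objective at any parameter. It then finds the minimizer by a continuous version of ternary search, using polylogarithmically many evaluations.

## 3 Characterization of the Optimal Network Size

Throughout, put
$$\kappa=\frac{B_1}{\mu\varepsilon},\qquad s=\min\{nm,\;m+p\}.$$
Unless stated otherwise, constants depend only on $m$ and $p$, and $\widetilde O$ hides a factor $C(\log_2\kappa)^C$. All proofs are in Appendix A.

Theorem 1 of Zeng et al. states that $\|\partial\widehat\theta_k/\partial D\|\le B_1\sqrt{pm}/(\mu\sqrt n)$. We first record the sharp form of this bound. It follows from the standard stability argument (Bousquet and Elisseeff, 2002), and we claim no novelty for it.

**Proposition 1.** *For $f\in\mathcal F(\mu,B_1)$, the map $\widehat\theta:Z^n\to\mathbb R^p$ is Lipschitz with constant $B_1\sqrt m/(\mu\sqrt n)$. This constant is attained.*

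Our main result shows that $\widehat\theta$ is much easier to approximate than a general function with this Lipschitz constant.

**Theorem 1.** *Let $f\in\mathcal F(\mu,B_1)$, $n\ge1$, $\kappa\ge2$ and $1\le L\le\kappa^{s/2}$. There is a DeepSets network of size $\widetilde O(\kappa^s/L)$ and depth $\widetilde O(L)$ such that*
$$\sup_{D\in Z^n}\|\widehat{\mathcal A}(D)-\widehat\theta(D)\|\le\varepsilon.$$
*In particular, size $\widetilde O(\kappa^{s/2})$ suffices. With $m+p$ in place of $s$, a single network has this accuracy for all $n$ simultaneously.*

The constants involve no smoothness or Lipschitz constant of $f(\cdot,z)$, and no bound on $\|\widehat\theta\|$. Writing out the $n$ copies of the encoder gives an ordinary network of size $\widetilde O(n\kappa^{s/2})$.

We next turn to the converse. ModelPred is trained to minimize an expected error over datasets, so we prove the lower bound for expected error.

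**Theorem 2.** *There are $c,\kappa_0>0$ with the following property. For every $n\ge1$ and $\kappa\ge\kappa_0$, there are a $C^\infty$ loss $f\in\mathcal F(\mu,B_1)$ with $\mu I\preceq\nabla_\theta^2f\preceq3\mu I$ and a distribution $\mathcal D$ on $Z^n$ such that every ordinary or DeepSets network of size $W\ge2$ and depth $L$ with*
$$\mathbb E_{D\sim\mathcal D}\|\widehat{\mathcal A}(D)-\widehat\theta(D)\|\le\varepsilon$$
*satisfies $W\ge c\kappa^{s/2}$ and $WL\log_2W\ge c\kappa^s$.*

The worst-case optimal size over $\mathcal F(\mu,B_1)$ is therefore $\widetilde\Theta(\kappa^{s/2})$. Each additional data point adds $m/2$ to the exponent until it reaches $(m+p)/2$, and further points add nothing. The exponent depends on $p$, although the sharp gradient bound does not.

For example, take the dimensions of the Iris experiment of Zeng et al., with $n=67$, $m=5$ and a linear model with $p=5$. Their analysis gives the exponent $335$, and the general theorems give $167.5$. The optimal worst-case exponent is $5$.

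Finally, consider gradient descent, $\theta^{(j+1)}=\theta^{(j)}-\eta\nabla F_D(\theta^{(j)})$ with $\theta^{(0)}=0$. Here we replace strong convexity by smoothness.

**Theorem 3.** *Suppose that $f$ satisfies (A2), that $\nabla_\theta f(\cdot,z)$ is $\beta$-Lipschitz for all $z$, and that $\|\nabla_\theta f(0,0)\|\le B_0$. Fix $\eta>0$ and $t\ge1$. For every $n$ and $\varepsilon\le1/2$, a DeepSets network of size $C\varepsilon^{-s/2}(\log_2(1/\varepsilon))^C$ approximates $D\mapsto\theta^{(t)}(D)$ uniformly within $\varepsilon$, where $C=C(m,p,\beta,B_0,B_1,\eta,t)$.*

*Conversely, for $(\beta,B_0,B_1,\eta)=(3,2,1,\frac12)$, every $t\ge2$ and all sufficiently small $\varepsilon$, some such loss requires size $\Omega(\varepsilon^{-s/2})$.*

We do not use the gradient bound in Theorem 2 of Zeng et al., which needs further hypotheses. For $\lambda=0$ and $\ell=-B_1\theta_1\sum_jz_j$, one has $\|\partial\theta_1^{(t)}/\partial D\|=t\eta B_1\sqrt{m/n}$. The bound stated there remains bounded in $t$ when $\eta p\beta<1$.

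## 4 Related Work

**Approximation by ReLU Networks.** Yarotsky (2018) found the optimal size and the size–depth trade-off for Lipschitz functions. Siegel et al. (2026) obtained the corresponding size, up to logarithms, for DeepSets. These are the closest earlier results. They already give our upper exponent when $nm\le m+p$, and our improvement is for larger $n$. We use bit extraction (Bartlett et al., 1998; Yarotsky, 2018), medians over shifted grids (Lu et al., 2021; Siegel, 2023), and power-sum encodings (Zaheer et al., 2017). Deriving lower bounds from VC dimension follows Yarotsky (2017). Our task there is to realize the shattered family by minimizers of admissible losses.

**Learning to Optimize and to Estimate.** Bai et al. (2023) emulate gradient descent with transformers, which revisit the data at each step. Jiang et al. (2026) study statistical efficiency and sample-size transfer of DeepSets estimators in regular parametric models. Pan et al. (2026) bound the number of stored solutions needed to warm-start parametric convex problems. Their exponent is the dimension of the problem instance, which would be $nm$ here. Our upper bounds hold uniformly over datasets and use one pooling operation.

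**Approximation of Convex Functions.** Arya, da Fonseca and Mount (2023) use Mahler volume to balance primal and dual sampling in polytope approximation. Lemma 5 is a local version of their idea, with a logarithmic loss and a short direct proof. Mahler's inequality also appears in the work of Bonito et al. (2026) on reconstructing convex functions. We combine Lemma 5 with a multiscale decomposition in the data variable to avoid any smoothness assumption in Theorem 1.

## 5 Conclusion

The worst-case network size for predicting strongly convex training is $\widetilde\Theta(\varepsilon^{-\min\{nm,m+p\}/2})$. Large training sets are thus no obstacle to representing the training map. On the other hand, strong convexity and a mixed-derivative bound do not prevent exponential dependence on $m+p$.

The exact logarithmic factors remain open, as does the dependence of the constants on $m$ and $p$. Our results concern representation only, and the deepest networks use high-precision weights. We do not address whether training can find them.

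## Appendix A: Proofs

### A.1 Proposition 1

**Lemma 1.** *If $F$ and $F'$ are $\mu$-strongly convex and $F-F'$ is $K$-Lipschitz, then their minimizers satisfy $\|\theta-\theta'\|\le K/\mu$.*

*Proof.* Both $F(\theta')-F(\theta)$ and $F'(\theta)-F'(\theta')$ are at least $\frac\mu2\|\theta-\theta'\|^2$. Their sum is at most $K\|\theta-\theta'\|$. ∎

By (A2), the function $F_D-F_{D'}$ is Lipschitz with constant
$$\frac{B_1}n\|D-D'\|_1\le B_1\sqrt{m/n}\,\|D-D'\|.$$
Lemma 1 gives the bound in Proposition 1. The loss $f=\frac\mu2\|\theta\|^2-B_1\theta_1\sum_jz_j$ attains it. ∎

### A.2 Theorem 1

**Theorem 1 (Restated).** *For $f\in\mathcal F(\mu,B_1)$, $\kappa\ge2$ and $1\le L\le\kappa^{s/2}$, a DeepSets network of size $\widetilde O(\kappa^s/L)$ and depth $\widetilde O(L)$ approximates $\widehat\theta$ within $\varepsilon$ on $Z^n$. With $m+p$ in place of $s$, the network is independent of $n$.*

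#### Step 1: Normalization

Let $\theta_0$ minimize $f(\cdot,0)$, and let $r=mB_1/\mu$. Replace $f$ by
$$\frac{f(\theta_0+r\theta,z)-f(\theta_0,z)}{\mu r^2}.$$
An affine output layer undoes this change. We may therefore assume the following:

* each $f(\cdot,z)$ is 1-strongly convex, and $f(0,z)=0$;
* $f_0:=f(\cdot,0)$ is minimized at $0$;
* $f(\cdot,z)-f(\cdot,z')$ is $\|z-z'\|_\infty$-Lipschitz.

The required accuracy becomes $1/(m\kappa)$. The function $h(\cdot,z):=f(\cdot,z)-f_0$ is 1-Lipschitz, so $\|\widehat\theta(D)\|\le1$ by Lemma 1.

Let $\delta=2^{-J}$ and $S=\delta^{-s/2}$. We construct a network with error at most $C\sqrt J\,\delta$, where $C\ge1$. We then take the least $J\ge1$ that makes this at most $1/(m\kappa)$. This choice gives $\kappa\le2^J=\widetilde O(\kappa)$, and hence $L\le S$.

Call a network *cheap* if it has size $\widetilde O(S^2/L)$ and depth $\widetilde O(L)$. Note that $S\le S^2/L$. Composing $J^{O(1)}$ cheap networks, in series or in parallel, gives a cheap network. It suffices to construct a cheap encoder and a cheap decoder.

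#### Step 2: Building blocks

Maxima, minima, medians of boundedly many numbers, and $\operatorname{clip}(x)=x_+-(x-1)_+$ are computed exactly by networks of bounded size. A *word* is a signed fixed-point binary number with $O(J)$ digits, each carried by its own node. Converting a word to its real value is a linear operation.

*Circuits.* On bits, AND is $(x+y-1)_+$ and NOT is $1-x$. Thus Boolean circuits of size $\widetilde O(S)$ and depth $J^{O(1)}$ are cheap. This covers $\widetilde O(S)$ parallel polynomial-time computations on $O(J)$ bits each. It also covers sorting $N=\widetilde O(S)$ records of $O(J)$ bits, using the network of Batcher (1968), which has $O(N\log^2N)$ comparators and depth $O(\log^2N)$.

*Products.* For a bit $\xi$ and a real number $|x|\le K$,
$$\xi x=(x-K(1-\xi))_+-(-x-K(1-\xi))_+.\tag{1}$$
Hence the inner product of $\widetilde O(S)$ words with bounded real numbers is cheap and exact.

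*Digits.* Let $0<\omega<1$, and let $y\in[0,2^b)$ have fractional part at most $1-\omega$. The recursion
$$\xi_i=\operatorname{clip}\big(1+(y-2^i)/\omega\big),\qquad y\leftarrow y-2^i\xi_i\qquad(i=b-1,\dots,0)\tag{2}$$
returns the binary digits of $\lfloor y\rfloor$. It has size and depth $O(b)$.

**Lemma 2 (Reading).** *Fix a bit string of length $\widetilde O(S^2)$, padded with zeros, and a window length $\widetilde O(S)$. A cheap network maps the digits of a position in the string to the window starting there.*

*Proof.* We may assume that $L$ is a power of two. Let $R=\widetilde O(S)$ be a power of two that is at least $S$ and at least the window length. Block $j$ consists of the $2R$ bits starting at position $jR$. There are $\widetilde O(S)$ blocks. Encode each block as $2R/L$ integers of $L$ bits.

Given the position $jR+i$ with $0\le i<R$, a circuit computes the indicator vector of $j$. A linear map with $\widetilde O(S^2/L)$ weights sends this vector to the integers of block $j$. Applying (2) to these integers in parallel recovers the block, with size $O(R)$ and depth $O(L)$. Finally, $\log_2R$ rounds of conditional shifts move the block by $i$ places, with size $O(R\log R)$. ∎

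A continuous network cannot digitize every real input. It is enough that most of several attempts succeed.

**Lemma 3 (Rounding).** *For $a,b\ge1$, there are $2a+1$ networks with one input, each of size and depth $O(b)$, with the following property. For every $x\in[0,1]^a$, at least $a+1$ of them, applied coordinatewise, return the digits of a point $x'\in2^{-b}\{0,\dots,2^b-1\}^a$ with $\|x-x'\|_\infty\le2^{1-b}$.*

*Proof.* Set $\omega=1/(2a+1)$. Network $j\in\{0,\dots,2a\}$ applies (2) to $y=(2^b-1)x_i+j\omega\in[0,2^b)$. For each coordinate $i$, at most one $j$ puts the fractional part of $y$ in $(1-\omega,1)$. Hence at most $a$ networks fail. The others return $x_i'=2^{-b}\lfloor y\rfloor$, and $|\lfloor y\rfloor-2^bx_i|\le2$. ∎

We apply Lemma 3 with $a=O(1)$ and $b=O(J)$. Suppose a cheap network works correctly on digitized inputs. Run a copy after each of the $2a+1$ roundings, and take coordinatewise medians. Each output coordinate then lies between two values produced by successful roundings. We call this the *median construction*.

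#### Step 3: Small datasets

Suppose $s=nm<m+p$, so that $n=O(1)$. Apply Lemma 3 with $a=nm$ and $b=J$. For each rounding $j$, the encoder reads the $mJ$ digits obtained from $z$ as one integer $t_j(z)$. It outputs $t_j(z),t_j(z)^2,\dots,t_j(z)^n$.

A majority of the roundings succeed on the entire dataset. For such a $j$, multiplying the pooled outputs by $n$ gives the first $n$ power sums of the integers $t_j(z_i)$. The decoder digitizes them using (2). Newton's identities give the polynomial $\prod_i(X-t_j(z_i))$. Integer polynomials can be factored in polynomial time (Lenstra et al., 1982), so a circuit of size $J^{O(1)}$ recovers the rounded dataset up to order.

There are $2^{nmJ}=S^2$ rounded datasets. Store $\widehat\theta$ at each of them to accuracy $\delta$, and retrieve it by Lemma 2. By Lemma 1, the result is within $3\delta$ of $\widehat\theta(D)$. The coordinatewise median over $j$ has error $O(\delta)$, which settles this case.

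**From now on $S=\delta^{-(m+p)/2}$, and no network depends on $n$.**

#### Step 4: What one pooling operation provides

For $0\le k\le J$, let $Z_k=2^{-k}\{0,\dots,2^k\}^m$. For $v\in Z_k$, put
$$\chi_{k,v}(z)=\prod_{j=1}^m(1-2^k|z_j-v_j|)_+,\qquad w_{k,v}=\frac1n\sum_{i=1}^n\chi_{k,v}(z_i).$$
For each $k$, the functions $\chi_{k,v}$ are nonnegative and sum to one. At most $2^m$ of them are nonzero at any point.

**Lemma 4 (Pooling).**

*(a) If $|Z_k|=O(S)$, there is a cheap encoder whose pooled output is within $\delta^2$ of $(w_{k,v})_v$ in $\ell_1$.*

*(b) Let $A$ be a matrix with $Q$ rows, columns indexed by $Z_k$, entries $O(1)$, and $Q|Z_k|=O(S^2)$. There are a cheap encoder and a cheap network that, given the pooled output and the digits of a row index $u$, returns $\sum_vA_{uv}w_{k,v}+O(\delta^2)$.*

*Proof.* (a) At a digitized $z$, compute all $\chi_{k,v}(z)$ by parallel arithmetic. These functions are $O(2^k)$-Lipschitz. The median construction with a sufficiently large $b=O(J)$ therefore approximates each of them within $\delta^2/|Z_k|$ on all of $Z$. Averaging preserves this bound.

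(b) Round the entries of $A$ to multiples of $\delta^2$. If $|Z_k|\le S$, use the encoder from (a), read row $u$ by Lemma 2, and take the inner product.

Otherwise $Q=O(S)$. In this case the encoder approximates the whole vector $(\sum_vA_{uv}\chi_{k,v}(z))_{u\le Q}$. At a digitized $z$, this takes $2^m$ column reads and $O(Q)$ arithmetic operations. Each coordinate is $O(2^k)$-Lipschitz in $z$, so the median construction gives accuracy $\delta^2$ on $Z$. After pooling, select coordinate $u$ by an inner product with its indicator vector. ∎

#### Step 5: A Lipschitz objective

Define
$$H=\sum_{v\in Z_J}w_{J,v}h(\cdot,v),\qquad F=f_0+H=\sum_{v\in Z_J}w_{J,v}f(\cdot,v).$$
The function $F$ is 1-strongly convex. Let $\theta_F$ be its minimizer and $F_*$ its minimum. Since $H$ is 1-Lipschitz and $F-F_D$ is $\delta$-Lipschitz, Lemma 1 gives
$$\|\theta_F\|\le1,\qquad\|\theta_F-\widehat\theta(D)\|\le\delta.\tag{3}$$
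It remains to locate $\theta_F$ in $\Theta=[-1,1]^p$.

The losses may be arbitrarily steep, so we pass to their Pasch–Hausdorff envelopes. For a convex function $g$ that is bounded below, and $t\ge0$, set
$$g^{[t]}(\theta)=\inf_u\{g(u)+t\|\theta-u\|\}.$$
This function is convex and $t$-Lipschitz in $\theta$, is concave in $t$, and lies between $\inf g$ and $g$. If $e$ is 1-Lipschitz, the inequality $|e(u)-e(\theta)|\le\|u-\theta\|$ gives
$$f_0^{[t-1]}+e\ \le\ (f_0+e)^{[t]}\ \le\ f_0^{[t+1]}+e.\tag{4}$$
The left inequality holds for $t\ge1$ and the right one for $t\ge0$.

Fix the constants $\gamma=7^{-p}/10$ and $\Lambda=2+2/\gamma$, and put $G=F^{[\Lambda]}-F_*$. Then $G$ is convex, $\Lambda$-Lipschitz and nonnegative, with $G(\theta_F)=0$. For $\theta\in\Theta$ we have $\|\theta-\theta_F\|\le\sqrt p+1\le\Lambda$, and therefore
$$G(\theta)\ge\inf_u\Big\{\tfrac12\|u-\theta_F\|^2+\Lambda\|\theta-u\|\Big\}=\tfrac12\|\theta-\theta_F\|^2.\tag{5}$$

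On each cell, the network will evaluate one of two surrogates:
$$P_{\rm heavy}=f_0^{[\Lambda]}+H,\qquad P_{\rm light}=\sum_{v\in Z_J}w_{J,v}\,f(\cdot,v)^{[\Lambda]}.$$
We claim that
$$|P-F_*-G|\le\gamma G\qquad\text{for }P\in\{P_{\rm heavy},P_{\rm light}\}.\tag{6}$$

By (4), both surrogates and $F^{[\Lambda]}$ lie between $f_0^{[\Lambda-1]}+H$ and $f_0^{[\Lambda+1]}+H$. Concavity in $t$ bounds the gap between these two functions by
$$\frac2{\Lambda-2}\big(f_0^{[\Lambda-1]}-f_0^{[1]}\big)=\gamma\Big[\big(f_0^{[\Lambda-1]}+H\big)-\big(f_0^{[1]}+H\big)\Big].$$
Again by (4), $f_0^{[\Lambda-1]}+H\le F^{[\Lambda]}$ and $f_0^{[1]}+H\ge F^{[0]}=F_*$. The gap is thus at most $\gamma G$, which proves (6).

#### Step 6: Affine pieces on a cell

Tile $[-1,1)^p$ by half-open cubes of side $\delta$, called *cells*. For a cell $C$, let $C^+$ be the concentric closed cube of side $5\delta$. Write $\partial g(X)$ for the set of all subgradients of $g$ at points of $X$.

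**Lemma 5.** *Let $g=g_0+\frac12\|\cdot\|^2$, where $g_0$ is convex and $\Lambda$-Lipschitz with $|g_0(0)|\le1$. Put $V_C=\delta^{-p}\operatorname{vol}\partial g(C^+)$. Then $V_C\ge c>0$ for every cell, and $\sum_CV_C=O(\delta^{-p})$. On each cell $C$, the function $g$ is within $O(\delta^2)$ of a maximum of $O(J\sqrt{V_C})$ affine functions with coefficients $O(1)$.*

*Proof.* By strong convexity, every vector is a subgradient of $g$ at exactly one point. That point lies in at most $6^p$ of the cubes $C^+$. All subgradients on $[-3,3]^p$ have norm $O(1)$. Hence $\sum_C\operatorname{vol}\partial g(C^+)=O(1)$, which proves the bound on the sum.

Fix $C$, and let $Y=\partial g(C^+)$, a compact set. Let $A_y(x)=\langle y,x\rangle-g^*(y)$ be the supporting affine function of slope $y$, where $g^*$ is the convex conjugate. For $x\in C$, define
$$E_x(y)=g(x)-A_y(x)\ge0,\qquad T_x=\{y:E_x(y)\le\delta^2\}.$$
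The function $E_x$ is convex. Fix $y_0\in\partial g(x)$, so that $E_x(y_0)=0$. If $y\in\partial g(x')$, strong convexity at $x'$ and at $x$ gives
$$\tfrac12\|x-x'\|^2\le E_x(y)\le\langle y-y_0,x'-x\rangle-\tfrac12\|x'-x\|^2\le\tfrac12\|y-y_0\|^2.\tag{7}$$
Thus $T_x\subset Y$, and $T_x$ contains the ball of radius $\delta$ about $y_0$. In particular $V_C\ge c$.

Now define
$$U_x=\{u:\langle u,y-y'\rangle<\delta^2\text{ for all }y,y'\in T_x\}.$$
Its elements have norm at most $\delta/2$, so $x+U_x\subset C^+$. By the theorem of John (1948), a translate of the convex body $T_x$ lies between $\mathcal E$ and $p\mathcal E$ for some centered ellipsoid $\mathcal E$. Then $U_x$ contains the interior of $\frac{\delta^2}{2p}\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar. The product $\operatorname{vol}\mathcal E\cdot\operatorname{vol}\mathcal E^\circ$ depends only on $p$, so
$$\operatorname{vol}T_x\cdot\operatorname{vol}U_x\ge c\,\delta^{2p}.\tag{8}$$

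We also have $\partial g(x+U_x)\subset T_x$. To see this, let $u\in U_x$ and $y\in\partial g(x+u)$, and suppose that $E_x(y)>\delta^2$. Put $t=\delta^2/E_x(y)$. By convexity, $y_t=y_0+t(y-y_0)$ lies in $T_x$. But (7) gives $\langle y_t-y_0,u\rangle\ge tE_x(y)=\delta^2$, contradicting $u\in U_x$.

Draw a random slope $y\in Y$ as follows. With probability $1/2$, take it uniform in $Y$. Otherwise, take the gradient of $g$ at a uniform point of $C^+$, which exists almost surely. By the inclusion just proved, the AM–GM inequality and (8),
$$\Pr(y\in T_x)\ge\frac12\Big(\frac{\operatorname{vol}T_x}{V_C\delta^p}+\frac{\operatorname{vol}U_x}{(5\delta)^p}\Big)\ge\frac{c'}{\sqrt{V_C}}.$$

Take a $\delta^2$-net of $C$ with $O(2^{pJ})$ points. By a union bound, some choice of $O(J\sqrt{V_C})$ slopes meets $T_x$ for every net point $x$. The maximum of the corresponding $A_y$ is within $\delta^2$ of $g$ on the net. These affine functions support $g$ at points of $C^+$, so their coefficients are $O(1)$. Both $g$ and their maximum are $O(1)$-Lipschitz on $C$, which gives error $O(\delta^2)$ on all of $C$. ∎

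#### Step 7: Evaluating the objective

**Lemma 6.** *There are a cheap encoder, a cheap network $\Psi$, and a number $\tau=CJ\delta^2$ with the following property. For every dataset and every $\theta\in\Theta$, given $\theta$ and the pooled output, $\Psi$ returns a value satisfying*
$$|\Psi(\theta)-F_*-G(\theta)|\le\gamma\,(G(\theta)+\tau).\tag{9}$$

*Proof.* We first treat a digitized $\theta\in[-1,1)^p$ with $2J+O(1)$ digits per coordinate.

*Classifying the cells.* If $m\ge p$, call every cell heavy.

If $m<p$, apply Lemma 5 to $g_v=f(\cdot,v)^{[\Lambda]}+\frac12\|\cdot\|^2$ for each $v\in Z_J$, obtaining numbers $V_{v,C}$. The lemma applies because $f(0,v)=0$ and $f(\theta,v)\ge\frac12\|\theta\|^2-\|\theta\|\ge-\frac12$. Call $C$ heavy if $\sum_vV_{v,C}>\delta^{-p}$, and light otherwise. Since $\sum_{v,C}V_{v,C}=O(\delta^{-m-p})$, there are $O(\delta^{-m})$ heavy cells.

In both cases, the number of heavy cells is $O(\delta^{-\min\{m,p\}})$.

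*Heavy cells.* Put $\widetilde f(\theta,z)=f_0^{[\Lambda]}(\theta)+h(\theta,z)$. Let $I_k\widetilde f(\theta,z)=\sum_{v\in Z_k}\chi_{k,v}(z)\widetilde f(\theta,v)$ be its multilinear interpolant, and set $I_{-1}=0$. Define
$$a_{k,v}(\theta)=\widetilde f(\theta,v)-I_{k-1}\widetilde f(\theta,v),\qquad v\in Z_k.$$
The grids are nested, so $I_kI_{k-1}=I_{k-1}$. Hence $I_k\widetilde f-I_{k-1}\widetilde f=\sum_v\chi_{k,v}a_{k,v}$. Summing over $k$ and averaging over the data gives
$$P_{\rm heavy}(\theta)=\sum_{k=0}^J\sum_{v\in Z_k}w_{k,v}\,a_{k,v}(\theta).\tag{10}$$

Each $a_{k,v}$ vanishes at $0$ and is $O(2^{-k})$-Lipschitz. For $k=0$ the constant is at most $\Lambda+1$. For $k\ge1$, the function $a_{k,v}$ is a convex combination of differences $f(\cdot,v)-f(\cdot,v')$ with $\|v-v'\|_\infty\le2^{1-k}$.

At level $k$, divide every heavy cell into $2^{(J-k)p}$ subcubes of side $2^k\delta^2$. On each subcube, $a_{k,v}$ varies by $O(\delta^2)$. Tabulate its values at the centers, with one row per subcube and one column per $v\in Z_k$. The number of entries is
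$$O\big(2^{J\min\{m,p\}}\,2^{(J-k)p+km}\big)=O\big(2^{J(m+p)}\big)=O(S^2).$$
Apply Lemma 4(b) at each level and add the results. By (10), this computes $P_{\rm heavy}(\theta)+O(J\delta^2)$.

*Light cells.* These occur only if $m<p$, in which case $|Z_J|=O(S)$. For a light cell $C$, form a record listing the affine functions of Lemma 5 for every $v\in Z_J$. Label each function by $v$, and round its coefficients to multiples of $\delta^2$. By Cauchy–Schwarz, the number of entries in the record is
$$O\Big(J\sum_v\sqrt{V_{v,C}}\Big)=O\Big(J\sqrt{|Z_J|\,\delta^{-p}}\Big)=O(JS).$$
Since $V_{v,C}\ge c$, all the records together have $O(J\sum_{v,C}V_{v,C})=O(JS^2)$ entries. Concatenate them into one string.

Given the position and length of the relevant record, retrieve it by Lemma 2. Give a dummy label to entries of the window that lie beyond the record. Evaluate all the affine functions at $\theta$ in parallel, and sort by label and then by value. Mark the last entry of each genuine label. Sort again to bring the marked entries to the front, in label order.

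This produces words $g_v(\theta)+O(\delta^2)$, for $v\in Z_J$, in fixed positions. Subtract $\frac12\|\theta\|^2$ from each, and take the inner product with the pooled vector of Lemma 4(a). The result is $P_{\rm light}(\theta)+O(\delta^2)$.

*Assembly.* Store a directory with $O(J)$ bits per cell. It gives the type of the cell, together with either its index among the heavy cells or the position and length of its record. One read, followed by arithmetic on the digits of $\theta$, supplies all the indices used above.

Run both branches and select the appropriate one using (1). The unused branch is bounded, because it is a continuous function of inputs in a compact set. This bound is independent of $n$, since the pooled vector lies in the convex hull of $\phi(Z)$. The encoder $\phi$ is the concatenation of the $O(J)$ encoders above.

By (6), the resulting value differs from $F_*+G(\theta)$ by at most $\gamma G(\theta)+O(J\delta^2)$. For a real $\theta\in\Theta$, use the median construction after rescaling $\Theta$ to the unit cube. Successful roundings move $\theta$ by $O(\delta^2)$, and $G$ is $\Lambda$-Lipschitz. The same error bound therefore holds for the median, which proves (9). ∎

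#### Step 8: Minimizing the objective

A continuous network cannot make exact comparisons. We use a ternary search that tolerates undecided ones.

**Lemma 7.** *Let $0<\sigma\le1/10$. Let $g:[-1,1]\to[\tau,\infty)$ be convex and $\Lambda$-Lipschitz, with minimum $g_*$. Suppose that $|\psi-c-g|\le\sigma g$ for some constant $c$. Starting from $a=-1$ and $w=2$, repeat $T$ times:*
$$x=a+\frac w3,\quad y=a+\frac{2w}3,\quad a\leftarrow a+\frac w3\operatorname{clip}\Big(\frac{\psi(x)-\psi(y)}{\sigma\tau}\Big),\quad w\leftarrow\frac{2w}3.$$
*If $2\Lambda(2/3)^{T-1}\le\sigma\tau$, then the least queried value $\psi_{\min}$ satisfies $|\psi_{\min}-c-g_*|\le7\sigma g_*$.*

*Proof.* The intervals $[a,a+w]$ are nested, and each new interval contains the preceding $[x,y]$. Fix a minimizer $x_*$. We show that some query $u$ has $g(u)\le(1+5\sigma)g_*$.

If $x_*$ is never discarded, the last queries have $g\le g_*+\sigma\tau\le(1+\sigma)g_*$.

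Otherwise, consider the step that discards $x_*$. Let $u$ be the query nearer to $x_*$, and let $u'$ be the other. If $x_*$ is discarded on the left, the clip is positive, so $\psi(y)<\psi(x)$. If it is discarded on the right, the clip is less than one, so $\psi(x)<\psi(y)+\sigma\tau$. In both cases $\psi(u')\le\psi(u)+\sigma\tau$. Since $\tau\le g(u)$, it follows that
$$(1-\sigma)g(u')\le(1+2\sigma)g(u).$$
The point $u$ lies between $x_*$ and $u'$, and $|u-x_*|\le|u'-u|$. Convexity therefore gives $g(u)-g_*\le g(u')-g(u)$. Combining the two inequalities,
$$g(u)\le\frac{1-\sigma}{1-4\sigma}\,g_*\le(1+5\sigma)g_*.$$

Consequently $(1-\sigma)g_*\le\psi_{\min}-c\le(1+\sigma)(1+5\sigma)g_*\le(1+7\sigma)g_*$. ∎

The successive values of $w$ are fixed constants, and the search does not use $c$. It is therefore a network consisting of $2T$ copies of $\psi$ and $O(T)$ further weights.

For $0\le j\le p$, define
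$$G_j(\theta_1,\dots,\theta_j)=\tau+\min_{\theta_{j+1},\dots,\theta_p\in[-1,1]}G(\theta).$$
Each $G_j$ is convex, $\Lambda$-Lipschitz and at least $\tau$, and $G_0=\tau$.

Put $c=F_*-\tau$, $\sigma_j=7^{-j}/10$ and $\Psi_p=\Psi$. Choose $T=O(J)$ with $2\Lambda(2/3)^{T-1}\le\gamma\tau$. Define $\Psi_{j-1}$ as the least value queried when Lemma 7, with $\sigma=\sigma_j$, is applied to the last argument of $\Psi_j$. By (9) and downward induction,
$$|\Psi_j-c-G_j|\le\sigma_jG_j\qquad(0\le j\le p).$$
Thus $\Psi_0\le c+1.1\tau$. The number $\Psi_0$ is the minimum of $\Psi$ over a list $\mathcal Q\subset\Theta$ of $(2T)^p$ query points, all computed by the network.

The decoder outputs
$$\widetilde\theta_i=\max_{\theta\in\mathcal Q}\Big\{\theta_i-\frac2\tau\big(\Psi(\theta)-\Psi_0\big)\Big\},\qquad i=1,\dots,p.$$

Consider a query with $\Psi(\theta)\le\Psi_0+\tau$. It satisfies $0.9(G(\theta)+\tau)\le2.1\tau$, so $\|\theta-\theta_F\|\le2\sqrt\tau$ by (5). Its term in the maximum is at most $(\theta_F)_i+2\sqrt\tau$. Every other query contributes a term below $-1\le(\theta_F)_i$. A query attaining $\Psi_0$ contributes at least $(\theta_F)_i-2\sqrt\tau$.

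Hence $\|\widetilde\theta-\theta_F\|_\infty\le2\sqrt\tau$. Together with (3), this gives
$$\|\widetilde\theta-\widehat\theta(D)\|\le2\sqrt{p\tau}+\delta=O(\sqrt J\,\delta).$$
The decoder consists of $O(J^p)$ copies of $\Psi$, all reading the same pooled vector, and $O(J^p)$ further weights. It is cheap, and Theorem 1 follows. ∎

### A.3 Theorem 2

**Theorem 2 (Restated).** *For every $n$ and $\kappa\ge\kappa_0$, there are a smooth $f\in\mathcal F(\mu,B_1)$ with $\nabla^2_\theta f\preceq3\mu I$ and a distribution on $Z^n$ for which expected error at most $\varepsilon$ forces $\min\{W^2,WL\log_2W\}=\Omega(\kappa^s)$.*

*Proof.* The rescaling $f\mapsto(B_1^2/\mu)f(\mu\theta/B_1,z)$ reduces the problem to $\mu=B_1=1$ and $\varepsilon=1/\kappa$. Let
$$q=s-m=\min\{(n-1)m,\;p\},\qquad k=\lceil q/m\rceil\le\min\{n-1,\;p\}.$$
We use $k$ groups of data points to steer the minimizer through a $q$-dimensional cube. One further group supplies $m$ more coordinates.

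*Steering.* Split the $n$ positions into groups $0,\dots,k$ as evenly as possible. Their proportions satisfy $\nu_j\ge1/(2k+2)$. We consider only datasets that are constant on each group.

Fix disjoint closed cubes $K_0,\dots,K_k$ in the interior of $Z$. Partition the first $q$ parameter coordinates into $k$ blocks of size at most $m$. Using smooth cutoffs and a small constant $c_0>0$, choose a smooth map $a:Z\to\mathbb R^p$ such that:

* $a=e_1$ on $K_0$ and at $z=0$;
* on $K_j$ for $j\ge1$, the vector $a(z)-e_1$ is supported on block $j$, where its entries are the leading coordinates of $c_0(z-o_j)$, with $o_j$ the lower corner of $K_j$;
* $\|\partial_{z_i}a\|\le1/4$ for all $i$.

Place the point of group $j$ in $K_j$. By varying the points of groups $1,\dots,k$, we can make the mean of $a$ equal to any point of
$$K=e_1+\big([0,c_1]^q\times\{0\}^{p-q}\big),$$
where $c_1>0$ depends only on $m$ and $p$.

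*The losses.* Fix a smooth function $\zeta:\mathbb R^m\to[0,1]$, supported in the unit ball, with $\zeta(0)=1$. Fix a smooth function $\psi:\mathbb R^p\to\mathbb R$, supported in the unit ball, with $\psi(x)=c_2x_1$ for $\|x\|\le1/2$. By scaling $\psi$, we may take $0<c_2<1$ so small that
$$\|\nabla^2\psi\|_{\rm op}\le1,\qquad\sup\|\nabla\psi\|\cdot\max_i\sup|\partial_i\zeta|\le\tfrac12.$$

Set $r=8/(\nu_0c_2\kappa)$, which is less than one for large $\kappa$. Choose $3r$-separated sets $U\subset K$ and $V\subset K_0$, with the $r$-balls about the points of $V$ contained in $K_0$. For $\kappa\ge\kappa_0$ we can arrange that
$$N:=|U||V|\ge c\kappa^{q+m}=c\kappa^s.$$
For $\sigma\in\{\pm1\}^{U\times V}$, define
$$f_\sigma(\theta,z)=\|\theta-a(z)\|^2-r^2\sum_{u\in U,\,v\in V}\sigma_{uv}\,\psi\Big(\frac{\theta-u}r\Big)\zeta\Big(\frac{z-v}r\Big).$$
The summands have disjoint supports. Hence $I\preceq\nabla_\theta^2f_\sigma\preceq3I$ and $\|\partial_{z_i}\nabla_\theta f_\sigma\|\le\frac12+\frac12$. So $f_\sigma\in\mathcal F(1,1)$.

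Let $D_{uv}$ be a dataset in which group $0$ is at $v$ and the other groups steer the mean of $a$ to $u$. It does not depend on $\sigma$. Up to an additive constant, its objective is
$$\|\theta-u\|^2-\nu_0r^2\sum_{u'\in U}\sigma_{u'v}\,\psi\big((\theta-u')/r\big).$$
For $\|\theta-u\|<r/2$, the gradient is $2(\theta-u)-\nu_0c_2r\sigma_{uv}e_1$. It vanishes inside this ball, and therefore
$$\widehat\theta(D_{uv})=u+\frac4\kappa\,\sigma_{uv}e_1.\tag{11}$$

Let $\mathcal D$ be uniform on these $N$ datasets. Associate with a network the sign pattern of the numbers $\widehat{\mathcal A}(D_{uv})_1-u_1$, giving zero a fixed sign. By (11), each disagreement with $\sigma$ costs an error of at least $4/\kappa$. Expected error at most $1/\kappa$ thus allows at most $N/4$ disagreements.

*Counting.* We use two bounds of Bartlett et al. (2019). Consider a ReLU architecture on a directed acyclic graph, with $W'$ parameters, $L'$ layers, $U'$ units and one thresholded linear output. Its VC dimension is $O(W'L'\log W')$ and also $O(W'U')$.

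On our datasets, $\widehat{\mathcal A}(D)_1-u_1$ is a function of the $k+1$ group points and of $u_1$. It is computed by such an architecture with $O(1)$ inputs, $O(W)$ parameters and $O(L)$ layers. For an ordinary network, merge the equal inputs. For a DeepSets network, use $k+1$ copies of the encoder, weighted by the $\nu_j$. In both cases, replace linear hidden nodes using $x=x_+-(-x)_+$.

Consider all networks with $\min\{W^2,WL\log_2W\}\le c_3N$. They satisfy $W\log_2W\le c_3N$. A graph of size $O(W)$ is described by $O(W\log W)$ bits, so they give rise to at most $2^{O(c_3N)}$ architectures. Each has VC dimension $O(c_3N)$.

By Sauer's lemma, a class of VC dimension $\Delta$ has at most $\sum_{i\le\Delta}\binom Ni$ patterns on $N$ points. For a sufficiently small constant $c_3$, all these networks together therefore produce at most $2^{0.1N}$ patterns.

A Hamming ball of radius $N/4$ contains at most $2^{0.82N}$ sign vectors. Since $2^{0.92N}<2^N$, some $\sigma$ is at distance more than $N/4$ from all these patterns. For the loss $f_\sigma$, every network with expected error at most $1/\kappa$ must have $\min\{W^2,WL\log_2W\}>c_3N$. ∎

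### A.4 Theorem 3

**Theorem 3 (Restated).** *Under (A2), $\beta$-smoothness and $\|\nabla_\theta f(0,0)\|\le B_0$, size $\varepsilon^{-s/2}$ suffices, up to logarithmic factors, to approximate $\theta^{(t)}$ for fixed $\eta$ and $t$. Size $\Omega(\varepsilon^{-s/2})$ can be necessary when $(\beta,B_0,B_1,\eta)=(3,2,1,\frac12)$ and $t\ge2$.*

*Proof.* For the upper bound, constants may depend on $\beta,B_0,B_1,\eta$ and $t$. We use the building blocks of Appendix A.2 with $L=S$. The field $\nabla_\theta f$ is Lipschitz in both arguments, and
$$\|\nabla_\theta f(\theta,z)\|\le B_0+mB_1+\beta\|\theta\|.$$
Hence the first $t$ iterates lie in a cube $[-R,R]^p$ with $R=O(1)$. By induction on the steps, $\theta^{(t)}$ is a symmetric function of $D$ that is $O(1)$-Lipschitz for $\|\cdot\|_\infty$. If $nm<m+p$, Step 3 applies to this function and gives error $O(\delta)$.

Otherwise, rescale the grid of Lemma 3, with $a=p$ and $b=J$, to the cube $[-R-1,R+1]^p$. Call its $\delta^{-p}$ points $\theta_u$. For each coordinate $i$, apply Lemma 4(b) to the matrix
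$$A_{uv}=\partial_{\theta_i}f(\theta_u,v),\qquad v\in Z_J,$$
which has $O(S^2)$ entries. The median construction gives a cheap network that evaluates $\nabla F_D$ within $O(\delta)$ on this cube, from a single pooled vector.

Unroll $t$ gradient steps with this network. The errors obey $\Delta_0=0$ and $\Delta_{j+1}\le(1+\eta\beta)\Delta_j+O(\delta)$. For small $\delta$, induction shows that the computed iterates remain in the cube and that $\Delta_t=O(\delta)$. In both cases, taking $\delta$ to be a sufficiently small dyadic number of order $\varepsilon$ proves the upper bound.

For the lower bound, use the losses $f_\sigma$ of Appendix A.3. They satisfy the hypotheses with $(\beta,B_0,B_1)=(3,2,1)$. Every $u\in U$ has $u_1\ge1>r$, so all bumps vanish near $\theta=0$. On $D_{uv}$, gradient descent with $\eta=1/2$ therefore gives
$$\theta^{(1)}=u,\qquad\theta^{(2)}=u+\tfrac12\nu_0c_2r\sigma_{uv}e_1=\widehat\theta(D_{uv}).$$
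All later iterates stay at this point, so the counting argument of Appendix A.3 applies unchanged. ∎
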